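\documentclass[12pt]{article}
\usepackage[top=1in,bottom=1.3in,left=1.1in,right=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\J}{\mathfrak{J}}
\newcommand{\K}{\mathfrak{K}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bnu}{\bar{\nu}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}[1]{\bigskip\noindent\textbf{#1}\par\nopagebreak\noindent\ignorespaces}
\title{Periodic stationarity conditions for semi-L\'evy driven COGARCH processes and their sharpness}
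\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the COGARCH$(p,q)$ equations driven by an arbitrary semi-L\'evy process with jumps. Under one
integrability assumption, which is automatic for a non-negative volatility kernel, the state process has a
periodically stationary version if and only if the jumps have a logarithmic moment and a Lyapunov exponent is
negative. We then give an explicit sufficient condition in terms of the kernel and the time-averaged L\'evy measure.
It is weaker than the known matrix norm conditions and needs no diagonalizability. For non-negative kernels and
coprime characteristic polynomials, we compare it with the best condition that is valid for all periods and all
seasonal patterns. It loses at most a factor $26\log(4q)$ in the jump intensity, and a loss of order $\log q$ does
occur. If only the mean quadratic variation of the jumps is used, it loses at most a factor $e$, and this constant is
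best possible.
\end{abstract}

\section{Introduction}
The variance of financial returns changes over time. In discrete time this is usually described by the ARCH and GARCH
models of Engle \cite{engle} and Bollerslev \cite{boll}. Their strict stationarity was characterized by Nelson
\cite{nelson} and by Bougerol and Picard \cite{bp2}. Periodic coefficients were treated by Bibi and Aknouche
\cite{ba}.

In continuous time, Kl\"uppelberg et al.\ \cite{klm} constructed the L\'evy driven COGARCH$(1,1)$ process and found a
necessary and sufficient stationarity condition. Brockwell et al.\ \cite{bcl} defined the COGARCH$(p,q)$ process by a
state equation with a matrix $B$ and vectors $\ba,\be$, which we recall in section 2. Let $\eta$ be the largest real
part of an eigenvalue of $B$, and let $\nu_L$ be the L\'evy measure. They proved stationarity when $P^{-1}BP$ is
diagonal for some $P$ and, for some $r\in[1,\infty]$,
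\begin{equation}\label{old1}
\int\log\big(1+\|P^{-1}\be\ba'P\|_r\,z^2\big)\,\nu_L(dz)<-\eta .
\end{equation}
Here $\|\cdot\|_r$ is the operator norm on $\ell^r$. They pointed out in \cite[Remark 3.4]{bcl} that (\ref{old1}) is
in general not necessary. They also noted that the Lyapunov criterion of \cite{bp} is necessary and sufficient,
provided that logarithmic moments exist and an irreducibility condition holds.

Seasonal effects can be introduced through the semi-L\'evy processes of Maejima and Sato \cite{ms}, whose increments
are independent and periodically stationary. Mohammadi, Rezakhah and Modarresi \cite{mrr} took as driver a compound
Poisson process with period $\tau$ and $\Lambda(\tau)$ expected jumps per period. Its seasonal jump laws
$F_1,\dots,F_l$ have finite variance. Their main result \cite[Theorem 3.1]{mrr}, see also \cite[Theorem 3.2]{mrr2},
gives periodic stationarity when $P^{-1}BP$ is diagonal and
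\begin{equation}\label{old2}
\int\log\big(1+\|P^{-1}\be\ba'P\|_r\,z^2\big)\,F_j(dz)<-\frac{\eta\tau}{\Lambda(\tau)},\qquad j=1,\dots,l .
\end{equation}

We improve this theorem in three steps, allowing any semi-L\'evy driver with jumps. First we give a necessary and
sufficient condition (Theorem \ref{main}). Its one hypothesis, (\ref{H}), holds in the setting of \cite{mrr} and for
every non-negative kernel. This step rests on \cite{bp}. We prove that irreducibility always holds and that the
logarithmic moment is necessary. We also show that, after common factors are cancelled, the condition is necessary for
the volatility itself.

A Lyapunov exponent can rarely be computed, so the second step is an explicit condition (Theorem \ref{explicit}). Let
$f(t)=\ba'e^{Bt}\be$ be the volatility kernel and $\bnu$ the L\'evy measure averaged over a period. The condition is
$\gamma^+(\bnu)<0$, where
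\begin{equation}\label{gplus}
\gamma^+(\bnu)=\inf_{\theta<-\eta}\Big[\int\log(1+c_\theta z^2)\,\bnu(dz)-\theta\Big],\qquad
c_\theta=\sup_{t\ge0}e^{\theta t}|f(t)| .
\end{equation}
It is implied by (\ref{old1}) and by (\ref{old2}). Already for $q=2$ it can admit jump intensities that are larger by
an arbitrary factor.

The third step, which is our main contribution, shows how much room is left. Suppose that $f\ge0$, the usual condition
for a non-negative volatility, and that the characteristic polynomials are coprime. Let $\Gamma(\bnu)$ be the supremum
of the Lyapunov exponent over all drivers, of any period, with averaged L\'evy measure $\bnu$. For every $\bnu$ with a
logarithmic moment we prove that
\[
\Gamma(\bnu)\le\gamma^+(\bnu)\le\Gamma\big(26\log(4q)\,\bnu\big),
\]
and the order $\log q$ cannot be reduced (Theorem \ref{logq}). For conditions that use only $\int z^2\bnu(dz)$, the
corresponding best factor is exactly $e$ (Theorem \ref{factor}).

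The remainder is arranged as follows. Section 2 describes the model. Section 3 contains the stationarity conditions
and section 4 their sharpness. Examples are given in section 5, and the proofs are collected in section 6.

\section{Semi-L\'evy driven COGARCH processes}
In this section we fix the driving process in subsection 2.1 and solve the state equation in subsection 2.2. We write
$|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for its operator norm. The letter $C$ denotes positive deterministic
constants which do not depend on time and may change from line to line.

\subsection{Preliminaries}
A semi-L\'evy process $(S_t)_{t\ge0}$ with period $\tau>0$ is an additive process such that
$S_{t+\tau}-S_{s+\tau}$ has the law of $S_t-S_s$ for all $s\le t$. Its jumps $(t,\Delta S_t)$ form a Poisson random
measure. The intensity $\nu(dt,dz)$ is $\tau$-periodic in $t$ and gives no mass to any single time, and
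\[
\bnu(dz)=\tau^{-1}\nu\big((0,\tau]\times dz\big)
\]
is a L\'evy measure. Conversely, every such $\nu$ belongs to a semi-L\'evy process
\cite[Theorems 9.8 and 19.2]{sato}. We call $\bnu$ the \emph{mean L\'evy measure} and always assume $\bnu\ne0$. Put
\[
L_t=\sum_{0<s\le t}(\Delta S_s)^2,\qquad \psi(c)=\int\log(1+cz^2)\,\bnu(dz).
\]
When needed, the Poisson measure is extended to negative times, with the periodically extended intensity. The
logarithmic moment condition is
\begin{equation}\label{LM}
\psi(1)<\infty .
\end{equation}

\subsection{Structure of the state process}
Let $q\ge p\ge1$, $\alpha_0>0$, $\alpha_p\ne0$, $\beta_q\ne0$ and $\alpha_j=0$ for $j>p$. The characteristic
polynomials are
\[
a(z)=\alpha_1+\alpha_2z+\dots+\alpha_pz^{p-1},\qquad b(z)=z^q+\beta_1z^{q-1}+\dots+\beta_q .
\]
Let $B$ be the companion matrix of $b$, with ones on the superdiagonal and last row $(-\beta_q,\dots,-\beta_1)$. Let
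$\ba=(\alpha_1,\dots,\alpha_q)'$ and $\be=(0,\dots,0,1)'$. As in \cite{bcl,mrr}, the state and the volatility are
defined by
\begin{equation}\label{state}
d\Y_t=B\Y_{t-}\,dt+\be V_t\,dL_t,\qquad V_t=\alpha_0+\ba'\Y_{t-},
\end{equation}
where $\Y_{0-}=\Y_0$ is independent of $S$. If $V\ge0$, the COGARCH$(p,q)$ process is given by
$dG_t=\sqrt{V_t}\,dS_t$. We say that $\Y$, or $V$, \emph{has a periodically stationary version} if, for some such
$\Y_0$, its finite-dimensional laws are invariant under the time shift by $\tau$.

The kernel $f(t)=\ba'e^{Bt}\be$ has Laplace transform $a/b$, and $f(0)=\alpha_q$. A \emph{chain} is a non-empty
finite sequence $u=(u_1<\dots<u_n)$ of jump times. Its \emph{gaps} are the differences $u_{i+1}-u_i$, and its weight is
\[
w(u)=\prod_{i=1}^n\Delta L_{u_i}\prod_{i=1}^{n-1}f(u_{i+1}-u_i).
\]
The following expansion is a continuous-time form of the Volterra expansion of ARCH$(\infty)$ models \cite{gkl}.

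\begin{lemma}\label{expansion}
(a) For $s\le t$ we have $\Y_t=\J_{s,t}\Y_s+\K_{s,t}$, where
\begin{equation}\label{chain}
\J_{s,t}=e^{B(t-s)}+\sum_u w(u)\,e^{B(t-u_n)}\be\ba'e^{B(u_1-s)},\qquad
\K_{s,t}=\alpha_0\sum_u w(u)\,e^{B(t-u_n)}\be .
\end{equation}
The sums run over the chains in $(s,t]$ and converge absolutely. Pairs $(\J_{s,t},\K_{s,t})$ of disjoint intervals are
independent, and their laws are invariant under the shift by $\tau$. Moreover,
\begin{gather}
\sup_{0\le s\le t\le\tau}\big(\|\J_{s,t}\|+|\K_{s,t}|\big)\le C\prod_{0<r\le\tau}(1+C\Delta L_r),\label{bound}\\
\det\J_{s,t}=e^{-\beta_1(t-s)}\prod_{s<r\le t}(1+\alpha_q\Delta L_r).\label{det}
\end{gather}
(b) Let $\Sigma$ be the support of $\nu$ in $(0,\tau)\times(\R\setminus\{0\})$. Its projection $\mathcal T$ on the
time axis is infinite. For each finite, possibly empty, subset of $\Sigma$ with distinct times, the pair (\ref{chain})
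computed from these jumps lies in the support of $(\J_{0,\tau},\K_{0,\tau})$. Also $P(L_\tau<\varepsilon)>0$ for all
$\varepsilon>0$.
\end{lemma}
Proof: see Appendix, P1.

\begin{lemma}\label{algebra}
(a) If $\bu\ne0$, then $\bu'e^{Bt}\be\not\equiv0$. If $a,b$ are coprime and $\by\neq0$, then
$\ba'e^{Bt}\by\not\equiv0$.

(b) Let $d$ be the monic greatest common divisor of $a$ and $b$. There is a surjective matrix $R$ such that $R\Y$
solves (\ref{state}) for the polynomials $a/d$ and $b/d$, with the same $V$ and the same kernel.
\end{lemma}
Proof: see Appendix, P2.

\medskip
So coprimality is no restriction in statements about $V$. Under (\ref{LM}), the right-hand side of (\ref{bound}) has
an integrable logarithm. By \cite{fk} there is then a Lyapunov exponent $\gamma\in[-\infty,\infty)$ such that, almost
surely,
\[
\gamma=\lim_{n\to\infty}\frac{\log\|\J_{0,n\tau}\|}{n\tau}
=\lim_{n\to\infty}\frac{\log\|\J_{-n\tau,0}\|}{n\tau}
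=\lim_{n\to\infty}\frac{E\log\|\J_{0,n\tau}\|}{n\tau}.
\]

\section{Periodic stationarity conditions}
In this section we first characterize periodic stationarity, and then give two explicit sufficient conditions. For the
characterization we assume that
\begin{equation}\label{H}
\psi(1)<\infty\qquad\text{or}\qquad\int\log^-|1+\alpha_qz^2|\,\bnu(dz)<\infty ,
\end{equation}
where $\log^-x=\max(-\log x,0)$. The second integral vanishes if $\alpha_q\ge0$. In particular, (\ref{H}) holds for
every driver if $p<q$ or $f\ge0$.

\begin{theorem}\label{main}
Assume (\ref{H}).

(a) The following are equivalent.
\begin{itemize}
\item[(i)] $\Y$ has a periodically stationary version.
\item[(ii)] Condition (\ref{LM}) holds and $\gamma<0$.
\end{itemize}

(b) If (ii) holds, then for each $t$ the series
\begin{equation}\label{U}
\bU^{(t)}=\sum_{k\ge0}\J_{t-k\tau,t}\,\K_{t-(k+1)\tau,t-k\tau}
\end{equation}
converges absolutely almost surely, and $(\bU^{(t)})_{t\ge0}$ is a periodically stationary solution of (\ref{state}).
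Every solution satisfies $\limsup_{t\to\infty}t^{-1}\log|\Y_t-\bU^{(t)}|\le\gamma$ almost surely, and $\Y_{t+m\tau}$
converges in distribution to $\bU^{(t)}$ as $m\to\infty$. The law of $\bU^{(t)}$ is the unique solution of
$\bU\overset d=\J_{t,t+\tau}\bU+\K_{t,t+\tau}$ with $\bU$ independent of the coefficients.

(c) If $a,b$ are coprime, then (i) and (ii) are also equivalent to each of the following.
\begin{itemize}
\item[(iii)] $V$ has a periodically stationary version.
\item[(iv)] For some $\Y_0$, the sequence $(V_{t+m\tau})_{m\ge0}$ is tight for every $t\in[0,\tau)$.
\end{itemize}
\end{theorem}
Proof: see Appendix, P3.

\begin{remark}\label{rem}
(a) Assumption (\ref{H}) cannot be omitted. If $q=1$, $\alpha_1=-1$ and $\bnu(\{1\})>0$, then $\J_{0,\tau}=0$ with
positive probability. So (\ref{U}) is a finite sum, however heavy the tails of $\bnu$ are. For general recurrence
equations without logarithmic moments, see \cite{gm,erh}.

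(b) If $S$ is a L\'evy process, the theorem applies with any $\tau$. The transition operators of $\Y$ commute, so the
unique invariant law of one of them is invariant for all. Hence, under (\ref{H}), condition (ii) also characterizes
strict stationarity in the model of \cite{bcl}.
\end{remark}

\begin{theorem}\label{explicit}
(a) Assume (\ref{LM}), and let $|f(t)|\le ce^{-\theta t}$ for all $t\ge0$, where $\theta\le-\eta$. Then
\[
\gamma\le\psi(c)-\theta ,
\]
and the inequality is strict unless $|f(t)|\equiv ce^{-\theta t}$. In particular $\gamma\le\gamma^+(\bnu)$.

(b) The conclusions of Theorem \ref{main}(b) hold whenever $\gamma^+(\bnu)<0$. Each of (\ref{old1}) and (\ref{old2})
implies $\gamma^+(\bnu)<0$.
\end{theorem}
Proof: see Appendix, P4.

\medskip
The remaining results concern the case
\begin{equation}\label{P}
f(t)\ge0\ \text{ for all }t\ge0,\qquad a\text{ and }b\text{ are coprime.}
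\end{equation}
The first requirement is the positivity condition of \cite[Theorem 5.1]{bcl} and \cite[Theorem 3.3]{mrr}. Let $\cC$ be
the closed convex cone generated by $\{e^{Bt}\be:t\ge0\}$, and write $\by_1\succeq\by_2$ if $\by_1-\by_2\in\cC$. We
call a matrix $A$ \emph{positive} if $A\cC\subset\cC$, and \emph{strictly positive} if it maps $\cC\setminus\{0\}$
into the interior of $\cC$. The functional $m$ below is of a type that is standard for products of positive matrices;
see \cite{hen}.

\begin{lemma}\label{cone}
Assume (\ref{P}).

(a) The cone $\cC$ has an interior point $\bv$, and there is a vector $\ell$ with $\ell'\by\ge|\by|$ on $\cC$. Every
positive $A$ satisfies $\|A\|\le C\ell'A\bv$.

(b) The matrix $\J_{s,t}$ is invertible. For $\by\in\cC$ we have $\J_{s,t}\by\succeq e^{B(t-s)}\by\succeq0$, and
$\J_{s,t}\by$ increases when jumps are added.

(c) The support of $\J_{0,\tau}$ contains a matrix $J^*$ such that $J^*-e^{B\tau}$ is strictly positive. With positive
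probability $\J_{0,\tau}$ is strictly positive.

(d) For positive $A$ put $m(A)=\max\{r\ge0:A\bv\succeq r\bv\}$. Then $m(A_1A_2)\ge m(A_1)m(A_2)$, and
$m(\J_{s,t})\ge e^{-C(t-s)}$ with $C$ independent of the driver. Under (\ref{LM}),
\[
\gamma\ge\eta\qquad\text{and}\qquad\tau\gamma\ge E\log m(\J_{0,\tau}).
\]
\end{lemma}
Proof: see Appendix, P5.

\medskip
The next condition uses the seasonal variance profile. Its boundary case is the counterpart of the stationarity of
integrated GARCH processes \cite{nelson,bp2}.

\begin{theorem}\label{floquet}
Assume (\ref{P}) and $\mu:=\int z^2\bnu(dz)<\infty$. Let $\Phi_0=I$ and
\[
d\Phi_t=B\Phi_t\,dt+\be\ba'\Phi_t\,dE(L_t),
\]
and let $\varrho$ be the spectral radius of $\Phi_\tau$. Then $\tau\gamma<\log\varrho$. So $V$ has a periodically
stationary version if $\varrho\le1$. For a L\'evy driver, $V$ has a strictly stationary version if $\eta<0$ and
$\mu\alpha_1\le\beta_q$.
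\end{theorem}
Proof: see Appendix, P6.

\section{Characterization of the worst seasonal behavior}
In this section we assume (\ref{P}) and study the sharpness of Theorem \ref{explicit}. All L\'evy measures are non-zero
and satisfy (\ref{LM}). Define
\[
\Gamma(\bnu)=\sup\{\gamma:\ S\text{ is semi-L\'evy, of any period, with mean L\'evy measure }\bnu\}.
\]
Then $\eta\le\Gamma(\bnu)\le\gamma^+(\bnu)<\infty$. By Theorem \ref{main}, any sufficient condition which depends on
the driver only through $\bnu$ must imply $\Gamma(\bnu)\le0$. To bound $\Gamma$ from below, we assemble drivers from
pieces. A \emph{noise} on an interval is a Poisson random measure of jumps whose intensity gives no mass to any single
time.

\begin{definition}
A number $s$ is attainable for a L\'evy measure $\rho$ if there are noises on $(0,T]$, $T>0$, with the following two
properties. The $z$-marginal of the intensity is at most $T\rho$. For each $\varepsilon>0$,
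$P\big(\|\J_{0,T}\|\ge e^{(s-\varepsilon)T}\big)\to1$ as $T\to\infty$.
\end{definition}

\begin{lemma}\label{glue}
Let $s_i$ be attainable for $\rho_i$, $i=1,\dots,k$. If $\omega_i>0$, $\sum\omega_i=1$ and
$\sum\omega_i\rho_i\le\bnu$, then $\Gamma(\bnu)\ge\sum\omega_is_i$. In particular $\Gamma$ is concave and
non-decreasing.
\end{lemma}
Proof: see Appendix, P7.

\medskip
The pieces will consist of short bursts of jumps, spaced at a lag $h$ where the weighted kernel is large. A Poisson
burst can be empty. We therefore need the kernel to be not too small at later multiples of $h$. This is given by the
next estimate, which is in the spirit of Tur\'an's power sum inequalities \cite{turan}. Its constants depend only on
$q$.

\begin{lemma}\label{power}
Let $\theta<-\eta$ and $g(t)=e^{\theta t}f(t)/c_\theta$, and let $h>0$ satisfy $g(h)\ge1/2$. For every integer
$n\ge1$ there is an integer $k$ with $n<k\le qn+1$ and $g(kh)\ge\exp(-7q^3n)$.
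\end{lemma}
Proof: see Appendix, P8.

\begin{lemma}\label{burst}
Let $\theta,g,h$ be as in Lemma \ref{power}, and let $x,K,M>0$. Let $F$ be a probability measure with bounded support
in $\{z^2\ge x\}$. Put $\varepsilon=P(N<M)$, where $N$ is Poisson with mean $K$. Suppose that
\[
\varepsilon\le\frac1{2(q+1)},\qquad H:=\log\big(c_\theta xMg(h)\big)-14q^3\varepsilon\ge0 .
\]
Then $-\theta+H/\big((1+2(q+1)\varepsilon)h\big)$ is attainable for $(K/h)F$.
\end{lemma}
Proof: see Appendix, P9.

\medskip
The extremal examples are the Erlang kernels
\begin{equation}\label{erlang}
f(t)=(te^{1-t})^{q-1},\qquad a(z)=(q-1)!\,e^{q-1},\qquad b(z)=(z+q-1)^q,\qquad q\ge2 .
\end{equation}

\begin{theorem}\label{logq}
Assume (\ref{P}) and (\ref{LM}), and let $C_q=26\log(4q)$.

(a) We have $\Gamma(\bnu)\le\gamma^+(\bnu)\le\Gamma(C_q\bnu)$. Thus, if $\gamma^+(\bnu)<0$, then $V$ has a
periodically stationary version for every driver with mean L\'evy measure $\bnu$. If $\gamma^+(\bnu)>0$, then it has
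none for some driver with mean L\'evy measure $C_q\bnu$.

(b) For the kernels (\ref{erlang}), $\bnu=2\delta_1$ and all large $q$, we have
$\Gamma\big(\tfrac16(\log q)\,\bnu\big)<0<\gamma^+(\bnu)$. So the order of $C_q$ cannot be reduced.

(c) If $f(t)\le\alpha_qe^{\eta t}$ for all $t\ge0$, then $\Gamma(\bnu)=\gamma^+(\bnu)=\psi(\alpha_q)+\eta$. If in
addition $q\ge2$, then $V$ has a periodically stationary version for every driver with mean L\'evy measure $\bnu$ if
and only if $\psi(\alpha_q)\le-\eta$.
\end{theorem}
Proof: see Appendix, P10.

\medskip
Part (c) covers all sums of real exponentials with positive coefficients. When only the second moment of $\bnu$ is
used, the factor does not depend on the order.

\begin{theorem}\label{factor}
Assume (\ref{P}) and $\eta<0$. Let $\mu_*$ be the supremum of those $\mu$ such that $V$ has a periodically stationary
version for every semi-L\'evy driver, of any period, with $\int z^2\bnu(dz)\le\mu$. Then
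\[
\mu_0\le\mu_*\le e\mu_0,\qquad\text{where}\quad\mu_0=\sup_{0<\theta<-\eta}\frac{\theta}{c_\theta}.
\]
Both constants are best possible. We have $\mu_*=\mu_0$ for the kernels of Theorem \ref{logq}(c), and
$\mu_*/\mu_0\to e$ as $q\to\infty$ for the kernels (\ref{erlang}).
\end{theorem}
Proof: see Appendix, P11.

\section{Examples}
In this section we compare the conditions on three models. If $B$ has distinct eigenvalues $\eta_j$, write
$f(t)=\sum_jr_je^{\eta_jt}$. It is shown in P4 that $\|P^{-1}\be\ba'P\|_r\ge\sum_j|r_j|$ for every choice of $P$ and
$r$.

\begin{example}\rm
Let $a(z)=1$ and $b(z)=(z+1)(z+1+\delta)$ with $\delta\ge0$. Let the jumps have size $\pm1$ and mean rate $\lambda$.
For $\delta>0$, conditions (\ref{old1}) and (\ref{old2}) require $\lambda<1/\log(1+2/\delta)$, which tends to $0$ with
$\delta$. For $\delta=0$ they do not apply. But $0\le f(t)\le te^{-t}\le(2/e)e^{-t/2}$. So Theorem \ref{explicit}
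gives periodic stationarity for all $\lambda\le0.9$, all $\delta\ge0$ and all seasonal patterns.
\end{example}

\begin{example}\rm
The model simulated in \cite[Example 5.1]{mrr} has $a(z)=0.03$, $b(z)=(z+1)(z^2+4z+5)$, $\tau=12$ and jump rate
$4-\cos(\pi t/6)$. Its seasons have lengths $2,2,2,3,3$, and the jumps have second moments $10$, $1$, $2.8125$, $17$,
$1.5$. Here $\eta=-1$ and
\[
f(t)=0.015\,e^{-t}\big(1-e^{-t}(\cos t+\sin t)\big),\qquad\sum_j|r_j|=0.015(1+\sqrt2)>0.036 .
\]
The right-hand side of (\ref{old2}) is $1/4$. In the fourth season the jump law is $N(4,1)$, so the left-hand side is
at least $0.34\log1.324+0.5\log1.576>0.32$. Thus (\ref{old2}) fails, although it is stated in \cite{mrr} to hold.

On the other hand, $c_1=0.015(1+e^{-\pi})<0.0157$. Since the rate is at most $5$, we have $\int z^2\bnu(dz)<35$.
Hence $\psi(c_1)<0.55<1$, and Theorem \ref{explicit} shows that this model does have a periodically stationary
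version.
\end{example}

\begin{example}\rm
Take the kernel (\ref{erlang}). By Theorem \ref{floquet}, every L\'evy driver with
$\int z^2\bnu(dz)\le\beta_q/\alpha_1$ gives a stationary volatility, and $\beta_q/\alpha_1\sim\sqrt{q/2\pi}$. But
$c_\theta\ge e^\theta$, so $\mu_*\le1$ by Theorem \ref{factor}. For large $q$, a seasonal rearrangement of the jumps
can therefore destroy stationarity without changing $\bnu$. In general, then, no condition on $\bnu$ alone is necessary
and sufficient for an individual driver.
\end{example}

\section{Appendix}

\pf{P1: Proof of Lemma \ref{expansion}}
(a) By variation of constants, (\ref{state}) is equivalent to
\[
\Y_t=e^{B(t-s)}\Y_s+\sum_{s<r\le t}e^{B(t-r)}\be V_r\Delta L_r,\qquad
V_t=\alpha_0+\ba'e^{B(t-s)}\Y_s+\sum_{s<r<t}f(t-r)V_r\Delta L_r .
\]
Iterate the second equation. On a bounded interval the remainder after $n$ steps is at most
$\sup|V|\,C^n(L_t-L_s)^n/n!$, and so we obtain (\ref{chain}). Absolute convergence and (\ref{bound}) follow from the
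identity
\begin{equation}\label{prod}
1+\sum_u\prod_i(c\,\Delta L_{u_i})=\prod_{s<r\le t}(1+c\,\Delta L_r)\le e^{c(L_t-L_s)},\qquad c>0 .
\end{equation}
Independence and periodicity are inherited from the Poisson measure.

With finitely many jumps, $\J_{s,t}$ is a product of exponentials of $B$ and matrices $I+\Delta L_r\be\ba'$, which
gives (\ref{det}). In general, delete the jumps with $|z|\le\varepsilon$ and let $\varepsilon\to0$.

(b) The set $\mathcal T$ is infinite because $\nu\ne0$ charges no single time. Take small disjoint neighborhoods of
the given points, and then a small $\varepsilon>0$. With positive probability, the jumps with $|z|>\varepsilon$ consist
of exactly one in each neighborhood. The sum of the squares of the other jumps is independent of this event, and tends
to $0$ in probability as $\varepsilon\to0$. By (\ref{prod}), when this sum is small, the chains containing one of these
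other jumps contribute little to (\ref{chain}). This proves the statement about the support. The same argument for the
empty set gives $P(L_\tau<\varepsilon)>0$. \hfill$\square$

\pf{P2: Proof of Lemma \ref{algebra}}
(a) The vectors $\be,B\be,\dots,B^{q-1}\be$ form a triangular basis of $\R^q$, which gives the first claim. Let $\be_k$
be the unit vectors. Then $\be_1'B^k=\be_{k+1}'$ for $k<q$, and $\ba'=\be_1'a(B)$. So $\ba'e^{Bt}\by\equiv0$ implies
$a(B)\by=0$. If $a,b$ are coprime, then $a(B)$ is invertible.

(b) Mark the objects belonging to $a/d$ and $b/d$ with a tilde. Let $R$ have the rows $\be_1'd(B)B^k$,
$0\le k<\tilde q$. These are the coefficient vectors of the polynomials $z^kd(z)$. So they are linearly independent,
$R\be=\tilde\be$ and $\tilde\ba'R=\ba'$. Finally $b(B)=0$ gives $RB=\tilde BR$. \hfill$\square$

\pf{P3: Proof of Theorem \ref{main}}
We use the following results of Bougerol and Picard \cite[Theorems 2.4 and 2.5]{bp}. Consider
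$X_{n+1}=A_{n+1}X_n+D_{n+1}$ in $\R^q$ with i.i.d.\ coefficients. Suppose that no proper affine subspace is almost
surely mapped into itself. Suppose also that there is a strictly stationary solution with $X_n$ independent of the later
coefficients. Then $A_0A_{-1}\cdots A_{-n}\to0$ almost surely. If moreover $\log^+\|A_0\|$ and $\log^+|D_0|$ are
integrable, then the Lyapunov exponent is negative.

We also use that an entire function which vanishes on $\mathcal T$ is zero.

\medskip\noindent\emph{Step 1: (ii) implies (b) and (i).}
By (\ref{bound}) and the Borel--Cantelli lemma, $\log^+|\K_{t-(k+1)\tau,t-k\tau}|=o(k)$ almost surely. In the same way,
incomplete periods contribute only subexponential factors to $\J$. Hence
\[
\limsup_{k\to\infty}\frac{\log\|\J_{t-k\tau,t}\|}{k\tau}\le\gamma,\qquad
\limsup_{t\to\infty}\frac{\log\|\J_{0,t}\|}{t}\le\gamma .
\]
So the terms of (\ref{U}) decay exponentially. Similarly $\bU^{(t)}=\lim_{s\to-\infty}\K_{s,t}$, which gives
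$\bU^{(t)}=\J_{0,t}\bU^{(0)}+\K_{0,t}$. The vector $\bU^{(0)}$ depends only on the jumps up to time $0$. Shifting the
jumps by $\tau$ shifts $\bU$ by $\tau$, so $\bU$ is periodically stationary.

Since $\Y_t-\bU^{(t)}=\J_{0,t}(\Y_0-\bU^{(0)})$, the two convergence statements follow. A solution $\bU$ of the fixed
point equation, taken independent of the jumps, has the law of $\J_{t-k\tau,t}\bU+\K_{t-k\tau,t}$ for every $k$. This
tends to $\bU^{(t)}$, which proves uniqueness.

\medskip\noindent\emph{Step 2: irreducibility.}
Let $\mathcal H=\by+W$ be an affine subspace which is almost surely invariant under
$(\J_{0,\tau},\K_{0,\tau})$. It is then invariant under every pair in the support. By Lemma \ref{expansion}(b), we may
compare the image of $\by$ under no jump with its image under one jump at time $s\in\mathcal T$. This gives
\[
(\alpha_0+\ba'e^{Bs}\by)\,e^{B(\tau-s)}\be\in W
\]
for $s\in\mathcal T$, and hence for all real $s$. The scalar factor is not identically zero, since $b(d/ds)$ maps it to
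$\alpha_0\beta_q\ne0$. So $e^{Bt}\be\in W$ for all $t$, and $W=\R^q$ by Lemma \ref{algebra}(a).

\medskip\noindent\emph{Step 3: (i) implies (ii).}
By Step 2 and \cite{bp}, it is enough to prove (\ref{LM}). For this we may assume that $a,b$ are coprime, because the
reduction in Lemma \ref{algebra}(b) preserves (i) and $\alpha_q=f(0)$. We need two estimates for $J=\J_{0,\tau}$.

First, there is $\delta>0$ such that
\begin{equation}\label{anti}
P\big(\|A_1JA_2\|\ge\delta\|A_1\|\|A_2\|\big)\ge\delta\qquad\text{for all $q\times q$ matrices }A_1,A_2 .
\end{equation}
Otherwise compactness gives non-zero $A_1,A_2$ with $A_1JA_2=0$ almost surely. Then there are non-zero $\bu,\by$ with
$\bu'J\by=0$ on the support of $J$. Comparing one jump with none, we get
$(\bu'e^{B(\tau-s)}\be)(\ba'e^{Bs}\by)=0$ on $\mathcal T$. This contradicts Lemma \ref{algebra}(a).

Second, for all large $r$,
\begin{equation}\label{tail}
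P(\|J\|\ge r)\ge C^{-1}\bnu(z^2>Cr).
\end{equation}
To see this, let $\J^\varepsilon$ be built from the jumps with $|z|\le\varepsilon$. Fix $\varepsilon$ so small that,
with probability at least $1/2$, all $\J^\varepsilon_{s,t}$ with $0\le s\le t\le\tau$ are close enough to $e^{B(t-s)}$
to have inverses of norm at most $C$. Consider the independent event that exactly one jump in $(0,\tau]$ has
$|z|>\varepsilon$, and that its square exceeds a given $x>\varepsilon^2$. Its probability is
$\tau\bnu(z^2>x)e^{-\tau\bnu(|z|>\varepsilon)}$. On both events
$J=\J^\varepsilon_{s,\tau}(I+\Delta L_s\be\ba')\J^\varepsilon_{0,s}$ for some $s$, so
$\|J\|\ge C^{-2}(x|\ba|-1)$. This proves (\ref{tail}).

Suppose now that (\ref{LM}) fails, and put $\Pi_n=\J_{-2n\tau,0}$. By Step 2 and \cite{bp}, $\Pi_n\to0$ almost surely.
The second integral in (\ref{H}) is finite. So (\ref{det}) and the law of large numbers give a constant $D>0$ such
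that, almost surely,
\[
\|\Pi_n\|\ge|\det\Pi_n|^{1/q}\ge e^{-Dn}\qquad\text{for all large }n .
\]
Let $\mathcal G_n$ be generated by the jumps in $(-2n\tau,0]$. We have $\Pi_{n+1}=\Pi_nJ_1J_2$, where $J_1,J_2$ are
independent copies of $J$, independent of $\mathcal G_n$. By (\ref{anti}) and (\ref{tail}), almost surely for large
$n$,
\[
P\big(\|\Pi_{n+1}\|\ge\delta\mid\mathcal G_n\big)\ge\delta P\big(\|J\|\ge e^{Dn}\big)
\ge\delta C^{-1}\bnu\big(z^2>Ce^{Dn}\big).
\]
The sum over $n$ diverges because (\ref{LM}) fails. By L\'evy's conditional Borel--Cantelli lemma,
$\|\Pi_n\|\ge\delta$ infinitely often. This is a contradiction.

\medskip\noindent\emph{Step 4: proof of (c).}
Clearly (i) implies (iii), and (iii) implies (iv). Assume (iv). By Lemma \ref{algebra}(a), there are
$s_1,\dots,s_q\in(0,\tau)$ such that the rows $\ba'e^{Bs_i}$ are linearly independent. By (\ref{chain}), if
$\varepsilon$ is small, then on the event $\{L_{(m+1)\tau}-L_{m\tau}<\varepsilon\}$ we have
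\[
\max_i|V_{m\tau+s_i}|\ge C^{-1}|\Y_{m\tau}|-C .
\]
This event is independent of $\Y_{m\tau}$, and its probability is positive and does not depend on $m$. Hence
$(\Y_{m\tau})_m$ is tight. It is a Feller Markov chain, so any weak limit point of the Ces\`aro averages of its laws is
invariant. Giving $\Y_0$ this invariant law yields (i). \hfill$\square$

\pf{P4: Proof of Theorem \ref{explicit}}
(a) Put $g(t)=e^{\theta t}|f(t)|/c\le1$. Let
\[
W_k=1+\sum_u\prod_i(c\,\Delta L_{u_i})\prod_ig(u_{i+1}-u_i),
\]
where the sum runs over the chains in $((k-1)\tau,k\tau]$. Since $\theta\le-\eta$, we have
$\|e^{Bt}\|\le C(1+t)^qe^{-\theta t}$. In each term of (\ref{chain}) for $\J_{0,n\tau}$, the exponential factors
multiply to $e^{-\theta n\tau}$. Bound $g$ by $1$ on the gaps that join different periods. The sum then factorizes, and
\[
\|\J_{0,n\tau}\|\le C(1+n\tau)^{2q}e^{-\theta n\tau}\,W_1\cdots W_n .
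\]
The $W_k$ are i.i.d., and $1\le W_1\le\prod_{0<r\le\tau}(1+c\,\Delta L_r)$ by (\ref{prod}). Therefore
\[
\tau\gamma\le E\log W_1-\theta\tau\le\tau\psi(c)-\theta\tau .
\]
Suppose that $g\not\equiv1$. As $g^2$ is entire, $g=1$ at only finitely many points of $[0,\tau]$. Since $\nu$ charges
no single time, with positive probability there are two jumps in $(0,\tau]$ whose distance is none of these points. On
this event the bound on $W_1$ is strict. Hence so is the bound on $\gamma$.

(b) If $\gamma^+(\bnu)<0$, then (\ref{LM}) holds, and $\gamma<0$ by (a). Now let $P^{-1}BP$ be diagonal. Then
$f(t)=\sum_jr_je^{\eta_jt}$ with $r_j=(P'\ba)_j(P^{-1}\be)_j$. Let $r^*$ be conjugate to $r$. H\"older's inequality
gives, for all $\theta<-\eta$,
\[
c_\theta\le\sum_j|r_j|\le\|P^{-1}\be\|_r\|P'\ba\|_{r^*}=\|P^{-1}\be\ba'P\|_r=:c .
\]
So $\gamma^+(\bnu)\le\psi(c)+\eta$. Condition (\ref{old1}) says that this is negative. In the setting of
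(\ref{old2}), $\bnu$ is $\Lambda(\tau)/\tau$ times a convex combination of the $F_j$, and again $\psi(c)<-\eta$.
\hfill$\square$

\pf{P5: Proof of Lemma \ref{cone}}
(a) By Lemma \ref{algebra}(a), $\cC$ spans $\R^q$, and so it has an interior point $\bv$. For
$\by\in\cC\setminus\{0\}$, the function $\ba'e^{Bt}\by$ is non-negative on $[0,\infty)$ and has isolated zeros. By
compactness, we can take for $\ell'$ a large multiple of $\int_0^1\ba'e^{Bt}dt$. Choose $\delta>0$ with
$\bv\pm\delta\by\in\cC$ whenever $|\by|\le1$. For such $\by$,
\[
2\delta|A\by|\le|A(\bv+\delta\by)|+|A(\bv-\delta\by)|\le2\ell'A\bv .
\]

(b) Every term of $\J_{s,t}$ in (\ref{chain}) is a positive matrix. Invertibility follows from (\ref{det}), since
$\alpha_q=f(0)\ge0$.

(c) Let $\by\in\cC$ and $\bu$ be unit vectors, with $\bu$ in the dual cone $\cC^*$. The function
$(\bu'e^{B(\tau-s)}\be)(\ba'e^{Bs}\by)$ is non-negative on $[0,\tau]$. By Lemma \ref{algebra}(a), it is positive at
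some $s\in\mathcal T$. By compactness, finitely many times in $\mathcal T$ serve for all pairs $(\bu,\by)$. Let $J^*$
correspond to points of $\Sigma$ at these times. The chains of length one show that $\bu'(J^*-e^{B\tau})\by>0$ for all
pairs. So $J^*-e^{B\tau}$ and $J^*$ are strictly positive. The last claim follows because strict positivity is an open
condition.

(d) Supermultiplicativity is immediate from the definition. For $0<t\le1$,
\[
e^{Bt}\bv-(1-Ct)\bv=Ct\Big(\bv+\frac{e^{Bt}\bv-\bv}{Ct}\Big),
\]
and this lies in $\cC$ if $C$ is large. So $m(e^{Bt})\ge\lim_n(1-Ct/n)^n=e^{-Ct}$ for all $t\ge0$. By (b) the same
bound holds for $m(\J_{s,s+t})$.

By (a) and (b), $e^{\eta t}\le\|e^{Bt}\|\le C\ell'\J_{0,t}\bv$, so $\gamma\ge\eta$. Finally
$m(A)\le\ell'A\bv/\ell'\bv\le C\|A\|$. Hence $C\|\J_{0,n\tau}\|\ge\prod_{k=1}^nm(\J_{(k-1)\tau,k\tau})$, and the law of
large numbers gives the last inequality. \hfill$\square$

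\pf{P6: Proof of Theorem \ref{floquet}}
Write $J=\J_{0,\tau}$. By the multivariate Mecke formula, taking expectations in (\ref{chain}) replaces the sums over
jumps by integrals with respect to the continuous function $E(L_t)$. The result is the Picard series for $\Phi_\tau$, so
$EJ=\Phi_\tau$.

This matrix is positive. By the Perron--Frobenius theorem for proper cones \cite[Chapter 1]{bpl}, there is a non-zero
$\bu\in\cC^*$ with $\bu'\Phi_\tau=\varrho\bu'$. For $\by\in\cC\setminus\{0\}$, Lemma \ref{cone}(c) shows that the
non-negative variable $\bu'J\by$ is not almost surely constant. In particular $\varrho\,\bu'\by=E(\bu'J\by)>0$. So
$\bu'\by$ is comparable to $|\by|$ on $\cC$, and $\mathcal B=\{\by\in\cC:\bu'\by=1\}$ is compact.

On $\mathcal B$ we have $C^{-1}\le\bu'e^{B\tau}\by\le\bu'J\by\le C\|J\|$. Hence $\phi(\by)=E\log\bu'J\by$ is continuous
there. The strict Jensen inequality gives $\phi<\log\varrho$ on $\mathcal B$. Conditioning period by period,
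\[
E\log\bu'\J_{0,n\tau}\bv\le\log\bu'\bv+n\max_{\mathcal B}\phi .
\]
By Lemma \ref{cone}(a), $\tau\gamma\le\max_{\mathcal B}\phi<\log\varrho$.

For a L\'evy driver, $\Phi_\tau=\exp\big(\tau(B+\mu\be\ba')\big)$, and $B+\mu\be\ba'$ has characteristic polynomial
$b-\mu a$. If $\Re z>0$, then
\[
\mu\Big|\frac{a(z)}{b(z)}\Big|<\mu\int_0^\infty f(t)\,dt=\frac{\mu\alpha_1}{\beta_q}\le1 .
\]
So $\varrho\le1$, and Remark \ref{rem}(b) completes the proof. \hfill$\square$

\pf{P7: Proof of Lemma \ref{glue}}
Fix $\varepsilon>0$. Let $Q$ be the matrix $\J_{0,n}$ of a time-homogeneous noise with L\'evy measure $\bnu$, where $n$
is an integer. An invertible positive matrix preserves both $\cC\setminus\{0\}$ and the interior of $\cC$. So $Q$ is
strictly positive as soon as one of its $n$ independent factors $\J_{j-1,j}$ is. By Lemma \ref{cone}(c), the
probability of this tends to $1$ as $n\to\infty$.

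If $Q$ is strictly positive, compactness gives $Q\by\succeq\delta(Q)|\by|\bv$ on $\cC$ for some $\delta(Q)>0$. Take
$\by=A\bv$ and use Lemma \ref{cone}(a). We see that $n$ and $\delta>0$ can be fixed so that, with probability at least
$1-\varepsilon$,
\begin{equation}\label{align}
m(QA)\ge\delta\|A\|\qquad\text{for all positive }A .
\end{equation}

Now form one period of length $\tau=T+kn$ from independent blocks. For $i=1,\dots,k$, take the noise of length
$\omega_iT$ given by the attainability of $s_i$, followed by a copy of the homogeneous noise of length $n$. The mean
L\'evy measure is at most $\bnu$. Superpose an independent homogeneous noise to make it equal to $\bnu$. By Lemma
\ref{cone}(b), this does not decrease $m(\J_{0,\tau})$. Periodic repetition defines a semi-L\'evy driver.

By (\ref{align}) and supermultiplicativity, for large $T$ we have
\[
\log m(\J_{0,\tau})\ge k\log\delta+T\sum_i\omega_i(s_i-\varepsilon)
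\]
with probability at least $1-(k+1)\varepsilon$. On the complement we still have $\log m(\J_{0,\tau})\ge-C\tau$. Since
$\Gamma(\bnu)\ge\tau^{-1}E\log m(\J_{0,\tau})$, the claim follows by letting $T\to\infty$ and then $\varepsilon\to0$.

The exponent $\gamma$ of any driver is attainable for its mean L\'evy measure: switch the noise off after the last
complete period in $(0,T]$. Hence $\sum\omega_i\rho_i\le\bnu$ implies $\Gamma(\bnu)\ge\sum\omega_i\Gamma(\rho_i)$.
\hfill$\square$

\pf{P8: Proof of Lemma \ref{power}}
Put $x_j=g(jh/q)$, so that $0\le x_j\le1$ and $x_q\ge1/2$. Let $\zeta_1,\dots,\zeta_q$ be the eigenvalues of
$\exp\big((B+\theta I)h/q\big)$, with multiplicity. They satisfy $0<|\zeta_i|<1$. By the Cayley--Hamilton theorem,
\[
X(w):=\sum_{j\ge0}x_jw^j=\frac{N(w)}{\prod_i(1-\zeta_iw)},
\]
where $N$ is a polynomial of degree less than $q$. The coefficients of $N$ are at most $2^q$ in modulus.

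Consider the $q+1$ radii $4q8^q\cdot4^l$, $l=0,\dots,q$. For each $i$, at most one of these radii $r$ has
$1/2<r|\zeta_i|<2$. So we can choose one, called $r$, for which this happens for no $i$. Then
$4q8^q\le r\le4q32^q$, and $|1-\zeta_iw|\ge1/2$ on $|w|=r$. Hence
\[
\tilde x_j:=\frac1{2\pi\mathrm i}\oint_{|w|=r}X(w)w^{-j-1}dw\qquad\text{satisfies}\qquad
|\tilde x_j|\le q4^qr^{q-1-j}.
\]

Let $\mathcal I=\{i:r|\zeta_i|>1\}$. The difference $\tilde x_j-x_j$ is the sum of the residues at the poles
$1/\zeta_i$, $i\in\mathcal I$. So this sequence satisfies the linear recurrence with characteristic polynomial
$\prod_{i\in\mathcal I}(w-\zeta_i)$. It therefore also satisfies the recurrence given by the multiple
\[
\prod_{i\in\mathcal I}\big(1-(w/\zeta_i)^{nq}\big)=\sum_{l=0}^qE_lw^{lnq},\qquad E_0=1,\quad
|E_l|\le\binom ql r^{lnq}.
\]
Starting this recurrence at $j=q$, we get
\[
\Big|\sum_{l=0}^qE_l\,g\big((1+ln)h\big)\Big|=\Big|\sum_{l=0}^qE_l\,\tilde x_{q+lnq}\Big|\le\frac{q8^q}{r}\le\frac14 .
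\]
The term $l=0$ is at least $1/2$. So for some $l\in\{1,\dots,q\}$ we have
$g((1+ln)h)\ge2^{-q-2}r^{-nq^2}$. Finally $\log r\le4.9q$ and $(q+2)\log2\le2.1q$. So $k=1+ln$ has the required
property. \hfill$\square$

\pf{P9: Proof of Lemma \ref{burst}}
Let $k_0=1$. For $m\ge1$, let $k_m$ be the integer of Lemma \ref{power} for $n=(q+1)^{m-1}$. Then
\[
(q+1)^{m-1}<k_m\le(q+1)^m,\qquad\log g(k_mh)\ge-7q^3(q+1)^{m-1}.
\]
In particular the $k_m$ are strictly increasing.

Let $N_1,N_2,\dots$ be independent Poisson variables with mean $K$. For each $j$ with $jh\le T$, place $N_j$ jumps
independently and uniformly in $(jh-\delta,jh]$, with sizes drawn from $F$. The width $\delta<h$ will be chosen at the
end. This is a noise on $(0,T]$ whose $z$-marginal is at most $T(K/h)F$.

Call $j$ good if $N_j\ge M$. Put $j_0=0$ and $j_i=j_{i-1}+\xi_i$, where $\xi_i$ is the first of $k_0,k_1,\dots$ that
leads to a good index. Step $i$ inspects only indices in $(j_{i-1},j_i]$. So the $\xi_i$ are i.i.d., with
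$P(\xi_i=k_m)=(1-\varepsilon)\varepsilon^m$. Since $(q+1)\varepsilon\le1/2$,
\begin{equation}\label{steps}
E\xi_1\le1+2(q+1)\varepsilon,\qquad E\log g(\xi_1h)\ge\log g(h)-14q^3\varepsilon .
\end{equation}

Let $n$ be the last $i$ with $j_ih\le T$. All terms in the expansion (\ref{chain}) of $\ell'\J_{0,T}\be$ are
non-negative. Keep only the chains which consist of one jump from each of the bursts $j_1,\dots,j_n$. Using
$\ell'e^{Bt}\be\ge|e^{Bt}\be|\ge e^{-\|B\|t}$, we obtain, for fixed $T$,
\begin{align*}
\liminf_{\delta\to0}\ell'\J_{0,T}\be&\ge e^{-\|B\|(T-j_nh)}\prod_{i=1}^nxMf(\xi_ih)\\
&=e^{-\|B\|(T-j_nh)}\,e^{-\theta j_nh}\prod_{i=1}^nc_\theta xMg(\xi_ih)=:Z_T .
\end{align*}
By the law of large numbers, $j_nh/T\to1$ and $n/T\to1/(hE\xi_1)$ almost surely as $T\to\infty$. By (\ref{steps}) and
$H\ge0$,
\[
\lim_{T\to\infty}\frac{\log Z_T}{T}=-\theta+\frac{E\log\big(c_\theta xMg(\xi_1h)\big)}{hE\xi_1}
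\ge-\theta+\frac{H}{(1+2(q+1)\varepsilon)h}.
\]
It remains to choose $\delta=\delta(T)$ so small that $P(\ell'\J_{0,T}\be\ge Z_T/2)\ge1-1/T$. \hfill$\square$

\pf{P10: Proof of Theorem \ref{logq}}
(a) The first inequality is Theorem \ref{explicit}. By Lemma \ref{glue}, the function
$\lambda\mapsto\Gamma(\lambda\bnu)$ is finite and concave on $(0,\infty)$. Take a supporting line at $C_q$:
\begin{equation}\label{line}
\Gamma(\lambda\bnu)\le\sigma\lambda-\theta_0\quad\text{for all }\lambda>0,\qquad
\Gamma(C_q\bnu)=\sigma C_q-\theta_0 .
\end{equation}
Since $\Gamma\ge\eta$, letting $\lambda\to0$ gives $\theta_0\le-\eta$. We claim that
\begin{equation}\label{slope}
\sigma C_q\ge\psi(c_\theta)\qquad\text{for all }\theta<\theta_0 .
\end{equation}
This gives $\Gamma(C_q\bnu)\ge\psi(c_\theta)-\theta_0\ge\gamma^+(\bnu)+\theta-\theta_0$. The second inequality then
follows as $\theta\uparrow\theta_0$, and the statements about $V$ follow from Theorem \ref{main}.

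To prove (\ref{slope}), fix $\theta<\theta_0$ and write $c=c_\theta$. Choose $h>0$ with $g(h)\ge1/2$. Take finitely
many disjoint bounded Borel sets $D_i\subset\{z^2\ge x_i\}$, with $x_i>0$ and $\bnu(D_i)>0$. Let $F_i$ be the
normalized restriction of $\bnu$ to $D_i$. We apply Lemma \ref{burst} to $F_i$ and $x_i$, with
\[
K_i=K_0\max\big(1,(cx_i)^{-1}\big),\qquad M_i=K_i/2,\qquad K_0=24\log(4q)>33 .
\]
Chernoff's bound gives $\varepsilon\le e^{-K_i/8}\le(4q)^{-3}$. So $1+2(q+1)\varepsilon\le17/16$, and
\[
H\ge\log\frac{K_0}4+\log^+(cx_i)-\frac{14}{64}\ge1+\log^+(cx_i)\ge\frac{K_i}{K_0}\log(1+cx_i).
\]
As $17K_0/16\le C_q$, the number $s_i=-\theta+K_i\log(1+cx_i)/(C_qh)$ is attainable for $\rho_i=(K_i/h)F_i$.

Put $\omega_i=\lambda h\bnu(D_i)/K_i$, with $\lambda>0$ chosen so that $\sum\omega_i=1$. Then
$\sum\omega_i\rho_i\le\lambda\bnu$. By (\ref{line}) and Lemma \ref{glue},
\[
\sigma\lambda-\theta\ge\Gamma(\lambda\bnu)\ge-\theta+\frac\lambda{C_q}\sum_i\bnu(D_i)\log(1+cx_i).
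\]
So $\sigma C_q$ is at least the last sum. The supremum of these sums is $\psi(c)$, which proves (\ref{slope}).

\medskip
(b) Since $c_\theta\ge e^\theta f(1)=e^\theta$, we have
$\gamma^+(2\delta_1)\ge\inf_\theta[2\log(1+e^\theta)-\theta]=\log4>0$.

Put $\kappa=(q-1)(1-\log2)/2$. Then $f\le1$, $f(t)\le e^{-\kappa t}$ for $t\ge2$, and $\|e^{Bt}\|\le Ce^{-\kappa t}$.
Consider any driver with mean L\'evy measure $\lambda\delta_1$. Let $T$ be a multiple of its period, and let $N$ be the
number of jumps in $(0,T]$. Let $N_0$ be the number of intervals $(2i-2,2i]$, $1\le i\le n=\lfloor T/2\rfloor$, that
contain no jump.

For any chain, each of these empty intervals lies in a gap of length at least $2$, or before the first point, or after
the last point. There are $2^N$ terms in (\ref{chain}), so $\|\J_{0,T}\|\le C2^Ne^{-2\kappa N_0}$. We have
$EN=\lambda T$, and $EN_0\ge ne^{-\lambda T/n}$ by Jensen's inequality. Therefore
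\[
\Gamma(\lambda\delta_1)\le\lambda\log2-\kappa e^{-2\lambda}.
\]
For $\lambda=\frac13\log q$ and large $q$, this is negative.

\medskip
(c) Here $c_\theta=\alpha_q$ for all $\theta<-\eta$, so $\gamma^+(\bnu)=\psi(\alpha_q)+\eta$. Let $\rho$ be the
restriction of $\bnu$ to $\{|z|>\varepsilon\}$, with $\varepsilon$ small. Consider the noise on $(0,T]$ with marginal
$T\rho$ whose jump times are uniform on $(0,\delta]$. Since $(I+x\be\ba')\be=(1+\alpha_qx)\be$, we have
\[
\J_{0,T}\be\longrightarrow e^{BT}\be\prod_r(1+\alpha_q\Delta L_r)\qquad\text{as }\delta\to0 .
\]
The vectors $B^k\be$, $k<q$, form a basis and $B$ commutes with $e^{BT}$. So
$e^{\eta T}\le\|e^{BT}\|\le C|e^{BT}\be|$. Choosing $\delta=\delta(T)$ small and using the law of large numbers, we see
that $\eta+\int\log(1+\alpha_qz^2)\rho(dz)$ is attainable for $\rho$. Lemma \ref{glue} and $\varepsilon\to0$ give
$\Gamma(\bnu)\ge\eta+\psi(\alpha_q)$.

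If $q\ge2$, then $f$ is not a single exponential, because $a,b$ are coprime. So Theorem \ref{explicit} gives
$\gamma<\eta+\psi(\alpha_q)$ for every driver. The last statement now follows from Theorem \ref{main}. \hfill$\square$

\pf{P11: Proof of Theorem \ref{factor}}
\emph{The two bounds.} Since $\psi(c)\le c\int z^2\bnu(dz)$, Theorem \ref{explicit} gives $\mu_*\ge\mu_0$.

Let $\Gamma_2(\lambda)=\sup\{\Gamma(\bnu):\int z^2\bnu(dz)\le\lambda\}$ for $\lambda>0$. This function is finite and
at least $\eta$, and it is concave by Lemma \ref{glue}. Fix $\mu>\mu_0$ and take a supporting line
$\Gamma_2(\lambda)\le\sigma\lambda-\theta_0$ with equality at $\lambda=e\mu$. As in P10, $\theta_0\le-\eta$.

Fix $\theta<\theta_0$ and a small $\delta>0$, and choose $h>0$ with $g(h)\ge1-\delta$. Apply Lemma \ref{burst} with
$F$ the unit mass at $\sqrt x$, $K=e/(c_\theta x)$ and $M=(1-\delta)K$. The measure $(K/h)F$ has second moment
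$e/(c_\theta h)$ for every $x$, and $\varepsilon\to0$ as $x\to0$. Hence, by Lemma \ref{glue},
\[
\frac{\sigma e}{c_\theta h}-\theta\ge\Gamma_2\Big(\frac e{c_\theta h}\Big)\ge-\theta+\frac{1+2\log(1-\delta)}h .
\]
Letting $\delta\to0$ gives $\sigma e\ge c_\theta$. Letting $\theta\uparrow\theta_0$, we conclude that
\[
\Gamma_2(e\mu)\ge\inf_{\theta<-\eta}(c_\theta\mu-\theta).
\]
The expression $c_\theta\mu-\theta$ is at least $c_0(\mu-\mu_0)$ for $\theta>0$, at least $c_{-1}\mu$ for
$-1\le\theta\le0$, and at least $1$ for $\theta<-1$. So $\Gamma_2(e\mu)>0$. By Theorem \ref{main}, $\mu_*\le e\mu$, and
thus $\mu_*\le e\mu_0$.

\medskip\noindent\emph{Sharpness of the lower bound.}
For the kernels of Theorem \ref{logq}(c) we have $\mu_0=-\eta/\alpha_q$. Let $\mu>\mu_0$, and let $\bnu$ have mass
$\mu/x$ at $\sqrt x$. As $x\to0$, $\psi(\alpha_q)\to\alpha_q\mu>-\eta$. So $\Gamma(\bnu)>0$ for small $x$, and
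$\mu_*=\mu_0$.

\medskip\noindent\emph{Sharpness of the upper bound.}
For the kernels (\ref{erlang}), $\mu_0\le\sup_\theta\theta e^{-\theta}=1/e$. It is therefore enough to show that
$\liminf_{q\to\infty}\mu_*\ge1$. We use three elementary facts. We have $f\le1$. For large $q$,
\[
\sup_te^tf(t)=\Big(\frac{q-1}{q-2}\Big)^{q-1}\le3 .
\]
And $e^tf(t)\to0$ as $q\to\infty$, uniformly outside any neighborhood of $1$.

Fix $\kappa\in(0,1)$ and an integer $k\ge2$ with $e^{3/2-\kappa(k-1/2)}\le\kappa/2$. For $s<t$, put $u_0=s$, $u_k=t$,
$\Xi=L_{t-}-L_s$ and
\[
Z(s,t)=\sum_{s<u_1<\dots<u_{k-1}<t}\ \prod_{i=1}^{k-1}\Delta L_{u_i}\prod_{i=0}^{k-1}f(u_{i+1}-u_i).
\]
Consider first the terms in which all $k$ gaps are within $1/(2k)$ of $1$. They occur only if $|t-s-k|\le1/2$, and
then the $u_i$ lie in the disjoint intervals $(s+i-\frac12,s+i+\frac12)\cap(s,t)$. Apply $x\le e^{x-1}$ to the
increment of $L$ over each of these intervals. The sum of these terms is then at most
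\[
e^{\Xi-(k-1)}\le e^{3/2}e^{\Xi-(t-s)}\le\frac\kappa2\,e^{\Xi-(1-\kappa)(t-s)}.
\]
By (\ref{prod}), the other terms sum to at most
\[
3^{k-1}e^{\Xi-(t-s)}\sup_{|r-1|>1/(2k)}e^rf(r).
\]
So for all large $q$, for every path and all $s<t$,
\begin{equation}\label{block}
Z(s,t)\le\kappa\,e^{\Xi-(1-\kappa)(t-s)}.
\end{equation}

In each chain in $(0,T]$, mark the points with numbers $1,k+1,2k+1,\dots$. Fix the marked points and sum over the
others. Between consecutive marked points use (\ref{block}). Fewer than $k$ points follow the last marked point, and for
their gaps use $f(t)\le3e^{-t}$. At both ends use $\|e^{Bt}\|\le Ce^{-t}$. Summing finally over the marked points by
(\ref{prod}), we get
\[
\|\J_{0,T}\|\le Ce^{L_T-(1-\kappa)T}\prod_{0<r\le T}(1+\kappa\Delta L_r)\le Ce^{(1+\kappa)L_T-(1-\kappa)T}.
\]
Hence $\gamma\le(1+\kappa)\int z^2\bnu(dz)-(1-\kappa)$ for every driver. So $\mu_*\ge(1-\kappa)/(1+\kappa)$ for all
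large $q$, and $\kappa$ was arbitrary. \hfill$\square$

\end{document}
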